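\documentclass[11pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathrm{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\QSD}{Q_{\Sigma\Delta}^{(r)}}
\SetKwInput{KwInput}{Input}

\begin{document}
\title[Optimal rates for one-bit noise-shaped RFFs]{Optimal Kernel Approximation Rates for One-Bit Noise-Shaped Random Fourier Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhang, Kannan, Cloninger and Saab proved that $m$ random Fourier features (RFFs), quantized to one bit each by noise shaping, approximate a shift-invariant kernel on a compact subset of $\R^d$ with uniform error $O(m^{-1/2}\log m)$, provided the spectral measure has a second moment. Under the same assumption and with the same quantizers, we show that one further data-independent linear map reduces the error to $O(m^{-1/2-1/(d+2)})$. This is faster than the Monte Carlo rate of the usual full-precision estimator. The rate is minimax optimal up to a constant factor, even among estimators that are linear in the unquantized features. The resulting embedding has dimension $O(m^{d/(d+2)})$, which is optimal for this accuracy among all feature maps. We obtain the corresponding sharp rates for spectral moments of every order. For the Gaussian kernel, the total error decays faster than $\exp(-m^{1/(d+1)})$.
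\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
A kernel machine can be trained as a linear model once the kernel has been written, up to a small error, as an inner product of finite-dimensional features. The standard construction for shift-invariant kernels is due to Rahimi and Recht \cite{RR}. Let $k$ be a continuous, real, positive definite, shift-invariant kernel on $\R^d$ with $k(0,0)=1$. Bochner's theorem provides a probability measure $\Lambda$ with $k(x,y)=\E_{\omega\sim\Lambda}\cos(\omega^\top(x-y))$. Write $\theta=(\omega,\xi)$ and $\varphi_\theta(x):=\cos(\omega^\top x+\xi)$. To a finite measure $\chi$ on $\Theta:=\R^d\times(\R/2\pi\mathbb Z)$ we attach the kernel
\begin{equation}\label{kchi}
k_\chi(x,y):=2\int\varphi_\theta(x)\varphi_\theta(y)\,d\chi(\theta).
\end{equation}
Then $k=k_\nu$ for $\nu:=\Lambda\otimes U([0,2\pi))$. The RFFs are
\begin{equation}\label{RFF}
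z(x):=(\varphi_{\theta_1}(x),\dots,\varphi_{\theta_m}(x))\in[-1,1]^m,\qquad \theta_j\overset{iid}{\sim}\nu,
\end{equation}
and the usual estimator of $k(x,y)$ is $\frac2m\langle z(x),z(y)\rangle$.

To save memory, one replaces $z(x)$ by a vector with entries in the $b$-bit alphabet
\begin{equation}\label{alphabet}
\mathcal A=\{\pm1,\pm3,\dots,\pm(2K-1)\}/(2K-1),\qquad b=\log_2(2K).
\end{equation}
The most demanding case is $\mathcal A=\{-1,1\}$. Work on this problem has generally aimed to come close to the rate $m^{-1/2}$ of the usual estimator. Our goal is to find the best rate that linear processing of $z(x)$ permits, and to attain it with one bit per feature.

\subsection{Related Work}
Uniform error bounds for unquantized RFFs were proved in \cite{RR,SS}, and the sharp rate $m^{-1/2}$ for equally weighted features in \cite{SSz}. Quantized variants include stochastic rounding \cite{ZMDR}, Lloyd--Max quantization \cite{LL}, and the semi-quantized estimator of \cite{SJ}, in which one argument is kept at full precision. None of their guarantees decays faster than $m^{-1/2}$.

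The closest work is that of Zhang, Kannan, Cloninger and Saab \cite{ZKCS}. They quantize the RFFs with an $r$-th order $\Sigma\Delta$ scheme $\QSD$ or a distributed noise-shaping scheme $Q_\beta$. They then cut the $m=\lambda p$ outputs into $p$ blocks, condense each block to one number, and take inner products. When $\E\|\omega\|_2^2<\infty$ and $b$ is fixed, their main result \cite[Theorem 3.1]{ZKCS} bounds the uniform error on a compact set by a multiple of
\[
\Bigl(\frac{\log p}{p}\Bigr)^{1/2}+\frac{\log^{1/2}p}{\lambda^{r-1}}+\frac1{\lambda^{2r-1}}
\qquad\text{or}\qquad
\Bigl(\frac{\log p}{p}\Bigr)^{1/2}+\frac{p^{1/2}}{\beta^{\lambda-1}}+\frac1{\beta^{2\lambda-2}},
\]
respectively. The best choices of $\lambda$ give $m^{-(r-1)/(2r-1)}\log^{1/2}m$ and $m^{-1/2}\log m$.

Faster rates are known at full precision when the frequencies are specially designed. Quasi-Monte Carlo features reach $m^{-1}$, up to logarithms, for a class of kernels that includes the Gaussian \cite{HSH,HH}. Gaussian quadrature converges super-polynomially for sub-Gaussian $\Lambda$ \cite{DDR}. Bach \cite{Bach} and, more recently, Ming and Yu \cite{MY} obtain fast rates for approximating functions from the span of suitably sampled unquantized features. Exponents of the form $\frac12+\frac sd$ are classical for $n$-term trigonometric approximation with freely chosen frequencies \cite{DT}. Positive weights on i.i.d.\ quadrature nodes are studied in \cite{HLO,Hay,NSU}. In particular, Hayakawa \cite{Hay} approximates the mean of a bounded $L$-dimensional random vector to within $O(L/M)$ by a convex combination of $M$ samples. In our problem the frequencies are plain samples from $\Lambda$, only a moment of $\Lambda$ is assumed, and the individual features are no longer available after quantization and condensation.

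\subsection{Methods and Contributions}
We use the features, quantizers and condensation operators of \cite{ZKCS}, which turn $x$ into a vector $Y(x)\in\R^p$; see Section~\ref{sec:prelim}. We retain a set $S$ of $n$ coordinates, choose a matrix $W\in\R^{n\times n}$, and put
\begin{equation}\label{estimator}
\widehat k(x,y):=\langle WY_S(x),WY_S(y)\rangle .
\end{equation}
The pair $(S,W)$ is fixed before any data are seen. It depends on $\Lambda$, the $\theta_j$, the parameters of the scheme, and a ball containing the data. Adapting a linear decoder to the measurements is a familiar idea in noise shaping, where it underlies Sobolev and beta duals \cite{GLPSY,CG}. Algorithm~\ref{alg} summarizes the procedure.

\begin{algorithm}[ht]
\caption{Noise-shaped RFFs with an adapted linear decoder}\label{alg}
\DontPrintSemicolon
\KwInput{Kernel $k$, alphabet $\mathcal A$, and a ball containing the data}
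Draw $\theta_1,\dots,\theta_m$ as in \eqref{RFF}\;
Construct $S$ and $W$ as in Appendix~\ref{app:main} or Appendix~\ref{app:gauss}\;
\For{each data point $x$}{Quantize and condense $z(x)$ as in \eqref{Y}, and store $Y_S(x)$}
Train a linear model on the vectors $WY_S(x)$\;
\end{algorithm}

We make the following contributions.
\begin{itemize}
\item Theorem~\ref{thm:main} shows that \eqref{estimator} has uniform error $O(m^{-1/2-1/(d+2)})$ with $n=O(m^{d/(d+2)})$, for every kernel and domain covered by \cite[Theorem 3.1]{ZKCS}. It applies to $Q_\beta$ for every $\beta\in(1,2)$ and to $\QSD$ of sufficiently high order. It also treats moments of any order $s>0$.
\item Theorem~\ref{thm:lower} shows that both the error and the dimension $n$ are optimal, with no logarithmic gap. Thus one-bit quantization costs only a constant factor in the minimax error of RFFs.
\item Theorem~\ref{thm:gauss} gives stretched-exponential decay of the \emph{total} error for a class of kernels that includes the Gaussian. In \cite{ZKCS}, only the part of the error caused by quantization decays faster than $m^{-1/2}$.
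\end{itemize}

\section{Noise Shaping Preliminaries}\label{sec:prelim}
Let $m=\lambda p$, and let $Q_{\rm MSQ}$ round a real number to a nearest element of $\mathcal A$. For $\beta\in(1,2)$, the quantizer $Q_\beta$ of \cite{CG} treats each block $(y_1,\dots,y_\lambda)$ of its input separately, through the recursion
\begin{equation}\label{beta}
u_0=0,\qquad q_j=Q_{\rm MSQ}(y_j+\beta u_{j-1}),\qquad u_j=y_j+\beta u_{j-1}-q_j .
\end{equation}
For $\QSD$ we take the stable schemes of \cite{DGK,KSW}; see also \cite[Proposition A.1]{ZKCS}. We need only the following property. If $\|y\|_\infty\le\frac12$, then $q=\QSD(y)\in\mathcal A^m$ satisfies
\begin{equation}\label{sd}
y-q=\Delta^ru,\qquad\|u\|_\infty\le c_r .
\end{equation}
Here $(\Delta u)_j=u_j-u_{j-1}$, $u_j=0$ for $j\le0$, and $c_r$ depends only on $r$.

\begin{definition}[Condensed features]\label{def:cond}
For $Q=Q_\beta$, let $\mu=2-\beta$ and $v=(\beta-1)(\beta^{-1},\dots,\beta^{-\lambda})$. For $Q=\QSD$, let $\mu=\frac12$, require $\lambda=r\tilde\lambda-r+1$ with $\tilde\lambda\in\mathbb N$, and let $v\in\R^\lambda$ be the row of coefficients of $\tilde\lambda^{-r}(1+t+\dots+t^{\tilde\lambda-1})^r$. In both cases set $V=I_p\otimes v$ and
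\begin{equation}\label{Y}
F(x):=Vz(x),\qquad Y(x):=\mu^{-1}VQ(\mu z(x)).
\end{equation}
\end{definition}
Up to normalization, $V$ is the condensation operator of \cite{ZKCS}. The factor $\mu$ keeps the input within the stable range of the quantizer. The next lemma, proved in Appendix~\ref{app:stable}, contains all that the upper bounds use about the two schemes.

\begin{lemma}\label{lem:scheme}
The vector $v$ is nonnegative with $\|v\|_1\le1$, and at least $\alpha\lambda$ of its entries are at least $a$. Moreover, $\|Y(x)-F(x)\|_\infty\le\delta$ for all $x$. The parameters are
\begin{align*}
Q_\beta:&\quad \alpha=\tfrac12,&a&=(\beta-1)\beta^{-\lceil\lambda/2\rceil},&\delta&=\tfrac{\beta-1}{2-\beta}\,\beta^{-\lambda},\\
\QSD:&\quad \alpha=\tfrac1{2r},&a&=\tfrac1{2\lambda},&\delta&=2(2r)^rc_r\lambda^{-r}.
\end{align*}
\end{lemma}

\section{Main Results and Space Complexity}\label{sec:main}
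The reason for the improvement is that a few condensed blocks determine, linearly and to high accuracy, the function $\varphi_\theta$ for most $\theta\sim\nu$. This includes values of $\theta$ that were never sampled. The corresponding part of the integral \eqref{kchi} can therefore be built into $W$ with no sampling error. The remaining part has mass $O(n/m)$. We approximate it by a positive quadrature whose nodes are read off from other blocks, at a cost of $O(\sqrt n/m)$.

Throughout, $\X\subset\R^d$ lies in a closed ball of radius $\ell$, as it does when its diameter is $\ell$. The alphabet \eqref{alphabet} is arbitrary, so $b=1$ is allowed. For $s,\sigma>0$ we write
\begin{equation}\label{nstar}
n_*:=\bigl(m(\sigma\ell)^s\bigr)^{\frac d{d+s}},\qquad
\varepsilon_*:=\frac{\sqrt{n_*}}m=(\sigma\ell)^{\frac{sd}{2(d+s)}}\,m^{-\frac12-\frac s{2(d+s)}} .
\end{equation}

\subsection{Approximation error bounds}
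\subsubsection{Uniform error bounds under a moment condition}
Our main result is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Suppose that
\begin{equation}\label{tail}
\Lambda(\|\omega\|_2>R)\le(\sigma/R)^s\qquad\text{for all }R>0,
\end{equation}
which holds in particular if $\E\|\omega\|_2^s\le\sigma^s$. Let $m=\lambda p$, and assume one of the following.
\begin{enumerate}
\item[(a)] $Q=Q_\beta$ with $\beta\in(1,2)$, and $6\log_\beta m\le\lambda\le\log^2m$.
\item[(b)] $Q=\QSD$ with $r>2+\frac{3d}{2s}$, and $m^\gamma\le\lambda\le2m^\gamma$ for a fixed $\gamma$ in the nonempty interval $\bigl(\frac{3d+2s}{2(r-1)(d+s)},\frac s{d+s}\bigr)$.
\end{enumerate}
If $m\ge m_0$, then with probability at least $1-\exp(-n_*^{1/4})$ there are a set $S$ of $n\le Cn_*$ blocks and a matrix $W\in\R^{n\times n}$ for which \eqref{estimator} satisfies
\[
\sup_{x,y\in\X}|\widehat k(x,y)-k(x,y)|\le C\varepsilon_* .
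\]
The constant $C$ depends only on $d$, $s$ and, in case (b), $r$. The threshold $m_0$ depends only on $d$, $s$, $\sigma\ell$, and $\beta$ or $(r,\gamma)$.
\end{theorem}

For $s=2$, the setting of \cite{ZKCS}, the bound is $C(\sigma\ell)^{d/(d+2)}m^{-1/2-1/(d+2)}$. The proof also applies with the unquantized vector $F(x)$ in place of $Y(x)$.

\begin{remark}
Even at full precision, a decoder must depend on the $\theta_j$ to beat $m^{-1/2}$. Indeed, let $A$ be a deterministic symmetric matrix with trace $T$. The entries of $z(x)$ are cosines of independent uniform angles, so $z(x)^\top Az(x)$ has mean $T/2$ and variance at least $\frac18\sum_jA_{jj}^2\ge T^2/(8m)$. Its mean squared distance from $k(x,x)=1$ is therefore at least $1/(2m+1)$.
\end{remark}

\subsubsection{Matching lower bounds}
Say that $g:\X\times\X\to\R$ has rank at most $n$ if $g(x,y)=\langle f(x),h(y)\rangle$ for some maps $f,h:\X\to\R^n$. The next theorem is proved in Appendix~\ref{app:lower}.

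\begin{theorem}\label{thm:lower}
Let $\X=[0,\ell/\sqrt d]^d$ and $s,\sigma>0$. There is $c=c(d,s)>0$ with the following properties.
\begin{enumerate}
\item[(i)] For every $m\ge m_0(d,s,\sigma\ell)$ there is a kernel with $\E\|\omega\|_2^s\le\sigma^s$ such that, with probability at least $1-e^{-cn_*}$,
\[
\sup_{x,y\in\X}|g(x,y)-k(x,y)|\ge c\,\varepsilon_*
\]
for every $g$ of the form $\langle z(x),h(y)\rangle$. On the same event, this holds for every $g$ of the form $\langle Y(x),h(y)\rangle$ with $Q=Q_\beta$ and any $\lambda$, $\beta$, $b$. The map $h$ is arbitrary and may depend on $k$ and the $\theta_j$.
\item[(ii)] For every integer $n\ge(\sigma\ell)^d$ there is a kernel with $\E\|\omega\|_2^s\le\sigma^s$ such that every $g$ of rank at most $n$ satisfies
\[
\sup_{x,y\in\X}|g(x,y)-k(x,y)|\ge c\,(\sigma\ell)^sn^{-\frac12-\frac sd}.
\]
\end{enumerate}
\end{theorem}

Part (i) covers every estimator \eqref{estimator} based on $Q_\beta$, every bilinear form in the full-precision RFFs, and the semi-quantized estimator of \cite{SJ}. Since $\varepsilon_*=(\sigma\ell)^sn_*^{-1/2-s/d}$, part (ii) shows that the dimension in Theorem~\ref{thm:main} cannot be reduced by more than a constant factor, whatever feature map is used.

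\subsubsection{Gaussian and other sub-Gaussian spectral measures}
Light tails and a density allow a much faster rate. The proof is in Appendix~\ref{app:gauss}.

\begin{theorem}\label{thm:gauss}
Suppose that $\Lambda$ has a Lebesgue density and that $\Lambda(\|\omega\|_2>R)\le2e^{-R^2/\sigma^2}$ for all $R>0$. Let $Q=Q_\beta$. For an integer $D\ge D_0(\Lambda,\ell,\beta)$, put $\lambda=\lceil\frac D3\log_\beta D\rceil$, $p=200D^d$ and $m=\lambda p$. With probability at least $1-e^{-D^d}$ there are a set $S$ of at most $D^d$ blocks and a matrix $W$ such that
\[
\sup_{x,y\in\X}|\widehat k(x,y)-k(x,y)|\le D^{-D/23}\le\exp\Bigl(-c\,(m\log^dm)^{\frac1{d+1}}\Bigr),
\]
where $c=c(d,\beta)>0$.
\end{theorem}

\subsection{Space complexity}
Only the blocks in $S$ have to be stored. For $Q_\beta$ the other blocks need not even be computed, because blocks are quantized separately. With $b=1$ and $\lambda\asymp\log m$, a data point therefore costs $n\lambda=O(n_*\log m)$ bits and as many cosine evaluations. For $\QSD$, a coordinate of $Y(x)$ takes $O(2^b\lambda^r)$ values, so the storage is of the same order. The matrix $W$ is shared by all data points. Table~\ref{tab} expresses these costs in terms of the target error.

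\begin{table}[ht]
\caption{Orders of the costs of uniform error $\varepsilon$, for $Q_\beta$ with $b=1$, $s=2$ and fixed $d$, $\sigma\ell$.}\label{tab}
\centering
\begin{tabular}{lccc}
\toprule
&Sampled features&Embedding dimension&Bits per data point\\
\midrule
\cite[Theorem 3.1]{ZKCS}&$\varepsilon^{-2}\log^2\frac1\varepsilon$&$\varepsilon^{-2}\log\frac1\varepsilon$&$\varepsilon^{-2}\log^2\frac1\varepsilon$\\[2pt]
Theorem~\ref{thm:main}&$\varepsilon^{-\frac{2d+4}{d+4}}$&$\varepsilon^{-\frac{2d}{d+4}}$&$\varepsilon^{-\frac{2d}{d+4}}\log\frac1\varepsilon$\\[2pt]
Lower bound (Theorem~\ref{thm:lower})&$\varepsilon^{-\frac{2d+4}{d+4}}$&$\varepsilon^{-\frac{2d}{d+4}}$&$\varepsilon^{-\frac{2d}{d+4}}$\\
\bottomrule
\end{tabular}
\end{table}

The lower bound on the number of features refers to the estimators in Theorem~\ref{thm:lower}(i). The lower bound on bits holds for any encoder whose stored bits are compared by a bilinear form, since the rank of the resulting kernel is at most the number of bits.

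\section{Conclusion}
We have determined the minimax uniform error of kernel estimators that are linear in $m$ RFFs, under a spectral moment condition of any order. One-bit noise shaping attains this error with an embedding of optimal dimension. The results concern fixed $d$ and large $m$. The threshold $m_0$ in our proof grows rapidly with $d$, and Theorem~\ref{thm:lower} shows that the gain in the exponent must shrink as $d$ grows. We have not bounded the cost of computing $(S,W)$. The optimal rate for $\Sigma\Delta$ schemes of low order, and the need for the logarithm in the last column of Table~\ref{tab}, are left open.

\begin{thebibliography}{99}
\bibitem{AK} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.}, 74:97--114, 2008.
\bibitem{Bach} F.~Bach. On the equivalence between kernel quadrature rules and random feature expansions. \emph{J. Mach. Learn. Res.}, 18, 2017.
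\bibitem{BHMZ} O.~Bousquet, S.~Hanneke, S.~Moran, and N.~Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In \emph{COLT}, 2020.
\bibitem{BG} Yu.~A. Brudnyi and M.~I. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.}, 7:345--356, 1973.
\bibitem{CG} E.~Chou and C.~S. G\"unt\"urk. Distributed noise-shaping quantization: I. Beta duals of finite frames and near-optimal quantization of random measurements. \emph{Constr. Approx.}, 44:1--22, 2016.
\bibitem{DDR} T.~Dao, C.~De~Sa, and C.~R\'e. Gaussian quadrature for kernel features. In \emph{NIPS}, 2017.
\bibitem{DGK} P.~Deift, C.~S. G\"unt\"urk, and F.~Krahmer. An optimal family of exponentially accurate one-bit sigma-delta quantization schemes. \emph{Comm. Pure Appl. Math.}, 64:883--919, 2011.
\bibitem{DT} R.~A. DeVore and V.~N. Temlyakov. Nonlinear approximation by trigonometric sums. \emph{J. Fourier Anal. Appl.}, 2:29--48, 1995.
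\bibitem{GLPSY} C.~S. G\"unt\"urk, M.~Lammers, A.~M. Powell, R.~Saab, and \"O.~Y{\i}lmaz. Sobolev duals for random frames and $\Sigma\Delta$ quantization of compressed sensing measurements. \emph{Found. Comput. Math.}, 13:1--36, 2013.
\bibitem{Hay} S.~Hayakawa. Convex-geometric error bounds for positive-weight kernel quadrature. arXiv:2605.05705, 2026.
\bibitem{HLO} S.~Hayakawa, T.~Lyons, and H.~Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. arXiv:2101.04250, 2021.
\bibitem{HH} Y.~Huang and Z.~Huang. Randomized quasi-Monte Carlo features for kernel approximation. arXiv:2503.06041, 2025.
\bibitem{HSH} Z.~Huang, J.~Sun, and Y.~Huang. Quasi-Monte Carlo features for kernel approximation. In \emph{ICML}, 2024.
\bibitem{KSW} F.~Krahmer, R.~Saab, and R.~Ward. Root-exponential accuracy for coarse quantization of finite frame expansions. \emph{IEEE Trans. Inform. Theory}, 58:1069--1079, 2012.
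\bibitem{LL} X.~Li and P.~Li. Quantization algorithms for random Fourier features. arXiv:2102.13079, 2021.
\bibitem{MY} P.~Ming and H.~Yu. Spectral convergence of random feature method in multiple dimensions. arXiv:2609.03401, 2026.
\bibitem{NSU} S.~Neumayer, M.~Sch\"afer, and T.~Ullrich. Random nodes with positive weights: Richter--Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699, 2026.
\bibitem{RR} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. In \emph{NIPS}, 2007.
\bibitem{ReRo} V.~Reis and T.~Rothvoss. Approximate Carath\'eodory bounds via discrepancy theory. Preprint, 2022.
\bibitem{SFBL} R.~E. Schapire, Y.~Freund, P.~Bartlett, and W.~S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. \emph{Ann. Statist.}, 26:1651--1686, 1998.
\bibitem{SJ} V.~Schellekens and L.~Jacques. Breaking the waves: asymmetric random periodic features for low-bitrate kernel machines. arXiv:2004.06560, 2020.
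\bibitem{Spencer} J.~Spencer. Six standard deviations suffice. \emph{Trans. Amer. Math. Soc.}, 289:679--706, 1985.
\bibitem{SSz} B.~K. Sriperumbudur and Z.~Szab\'o. Optimal rates for random Fourier features. In \emph{NIPS}, 2015.
\bibitem{SS} D.~J. Sutherland and J.~Schneider. On the error of random Fourier features. In \emph{UAI}, 2015.
\bibitem{ZKCS} J.~Zhang, H.~Kannan, A.~Cloninger, and R.~Saab. Sigma-Delta and distributed noise-shaping quantization methods for random Fourier features. arXiv:2106.02614, 2021.
\bibitem{ZMDR} J.~Zhang, A.~May, T.~Dao, and C.~R\'e. Low-precision random Fourier features for memory-constrained kernel approximation. In \emph{AISTATS}, 2019.
\end{thebibliography}

\appendix
\section{Stability of the Quantization Methods}\label{app:stable}
\begin{proof}[Proof of Lemma~\ref{lem:scheme}]
The bounds on $Y-F$ are standard \cite{CG,ZKCS}, and we include them to fix the constants. Put $y=\mu z(x)$.

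(i) Consider $Q_\beta$. If $|u_{j-1}|\le\frac1{2K-1}$, then
\[
|y_j+\beta u_{j-1}|\le2-\beta+\frac\beta{2K-1}\le1+\frac1{2K-1},
\]
so $|u_j|\le\frac1{2K-1}$. By \eqref{beta}, $\sum_j\beta^{-j}(y_j-q_j)=\beta^{-\lambda}u_\lambda$ in each block. This gives the stated $\delta$. The first $\lceil\lambda/2\rceil$ entries of $v$ are at least $a$, and $\|v\|_1=1-\beta^{-\lambda}$.

(ii) Consider $\QSD$. Since $v_j=v_{\lambda+1-j}$ and $(1+\dots+t^{\tilde\lambda-1})^r(1-t)^r=(1-t^{\tilde\lambda})^r$,
\[
(V\Delta^ru)_i=\tilde\lambda^{-r}\sum_{l=0}^r(-1)^l\binom rl u_{i\lambda-l\tilde\lambda}.
\]
Together with \eqref{sd} and $\tilde\lambda\ge\lambda/r$, this gives the stated $\delta$. The entries of $v$ sum to $1$ and are at most $1/\tilde\lambda$. Those below $1/(2\lambda)$ sum to less than $\frac12$, so there are at least $\tilde\lambda/2\ge\lambda/(2r)$ others.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
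Translating $x$ by $x_0$ replaces $\xi_j$ by $\xi_j+\omega_j^\top x_0$, which preserves $\nu$. We may therefore assume that $\X=B:=\{x:\|x\|_2\le\ell\}$. Let $\|\cdot\|$ denote the supremum norm on $B$ or on $B\times B$. We index the parameters by block and position, so that $F_i=\sum_{j=1}^\lambda v_j\varphi_{\theta_{ij}}$.

We will construct a positive measure $\chi$ of mass at most one and use
\begin{equation}\label{split}
\|\widehat k-k\|\le\underbrace{\|k_\chi-k_\nu\|}_{\rm(I)}+\underbrace{\|\widehat k-k_\chi\|}_{\rm(II)} .
\end{equation}
For a set $S$ of blocks, define a seminorm on $C(B)$ by
\begin{equation}\label{seminorm}
\|f\|_S:=\inf_{c\in\R^S}\Bigl\{\Bigl\|f-\sum_{i\in S}c_iF_i\Bigr\|+\delta\|c\|_1\Bigr\}.
\end{equation}
It measures how well $f$ can be recovered linearly from $Y_S$. It satisfies $\|f\|_S\le\|f\|$ and does not increase when $S$ is enlarged.

\subsection{Useful Lemmata}
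For $D\in\mathbb N$ let $T_\theta^D(x):=\sum_{j<D}\cos^{(j)}(\xi)(\omega^\top x)^j/j!$. This is a polynomial of degree less than $D$ in $x$, and also in $\omega$. Taylor's theorem gives
\begin{equation}\label{taylor}
|\varphi_\theta(x)-T^D_\theta(x)|\le(e\|\omega\|_2\|x\|_2/D)^D .
\end{equation}

The next lemma keeps logarithms out of Theorem~\ref{thm:main}. When the points may be chosen freely, bounds of this order come from discrepancy theory \cite{Spencer,ReRo}. We need one for random points. The proof applies Maurey's sampling argument, in the form used for margin bounds in \cite{SFBL}, at all scales simultaneously.

\begin{lemma}\label{lem:hull}
Let $X,X_1,\dots,X_M$ be i.i.d.\ in $[-1,1]^L$ and let $t\ge0$. With probability at least $1-e^{-t}$, there are weights $w_j\ge0$ with $\sum_jw_j=1$ such that
\[
\Bigl\|\sum_{j=1}^Mw_jX_j-\E X\Bigr\|_\infty\le C_0\Bigl(\sqrt{\frac{\log(2+L/M)}M}+\frac tM\Bigr),
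\]
where $C_0$ is an absolute constant.
\end{lemma}
\begin{proof}
Put $H=\log(2+L/M)$ and let $\tau$ be the right-hand side. The constants $C$ below are absolute and do not depend on $C_0$. Taking $C_0\ge2$, we may assume $M\ge H$. For $\|u\|_1\le1$ let $f_u(x)=\langle u,x-\E X\rangle$, which maps the cube into $[-2,2]$. By the minimax theorem, it suffices to show that no such $u$ satisfies
\begin{equation}\label{margin}
f_u(X_j)\ge\tau\qquad\text{for all }j\le M .
\end{equation}

Let $i_*$ be the largest integer with $8^{i_*}\le M/H$. For $0\le i\le i_*$ set
\[
k_i=\lceil8^{-i}M/H\rceil,\qquad h_i=3^i\sqrt{H/M}.
\]
Let $\mathcal U_i$ be the set of averages of $k_i$ signed coordinate vectors, with repetitions allowed. Counting multisets gives
\[
\log|\mathcal U_i|\le k_i\log\bigl(e(1+2L/k_i)\bigr)\le\frac{2M}{8^iH}\log\Bigl(e\Bigl(1+\frac{2\cdot8^iHL}M\Bigr)\Bigr)\le C(1+i)8^{-i}M .
\]
Define $y_i=\log|\mathcal U_i|+(i_*-i+1)+t$. Since $i_*-i+1\le8^{i_*-i}\le8^{-i}M/H$, we have $y_i\le C4^{-i}M+t$.

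Let $P$ be the law of $X$ and $P_M$ the empirical measure. For a fixed set $A$ we have $\E e^{-MP_M(A)}\le e^{-MP(A)/2}$. By Markov's inequality, $P(A)\le2P_M(A)+2y/M$ with probability at least $1-e^{-y}$. A union bound now shows that, with probability at least $1-e^{-t}$,
\begin{equation}\label{relative}
P(f_{u'}\le\tau-h_i)\le2P_M(f_{u'}\le\tau-h_i)+2y_i/M\qquad\text{for all }i\le i_*,\ u'\in\mathcal U_i .
\end{equation}

Assume \eqref{relative}, and suppose that $u$ satisfies \eqref{margin}. Write $u$ as the mean of a random signed coordinate vector, and let $u'\in\mathcal U_i$ be the average of $k_i$ independent copies of that vector. Fix $x$ in the cube. By Hoeffding's inequality, each of the two events $\pm(f_{u'}(x)-f_u(x))\ge h_i$ has probability at most
\[
\epsilon_i:=\exp(-k_ih_i^2/8)\le\exp\bigl(-(9/8)^i/8\bigr)\le C4^{-i}.
\]
In particular, \eqref{margin} implies $\E_{u'}P_M(f_{u'}\le\tau-h_i)\le\epsilon_i$. Averaging \eqref{relative} over $u'$ yields
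\[
P(f_u\le\tau-2h_i)\le\epsilon_i+\E_{u'}P(f_{u'}\le\tau-h_i)\le3\epsilon_i+\frac{2y_i}M\le C4^{-i}+\frac{2t}M .
\]
Now $\E f_u(X)=0$, and $\tau-f_u\le4$ by \eqref{margin}. Hence
\[
\tau\le\int_0^4P(\tau-f_u\ge h)\,dh\le2h_0+C\sum_{i<i_*}h_{i+1}4^{-i}+C4^{-i_*}+\frac{8t}M\le C\Bigl(\sqrt{\frac HM}+\frac tM\Bigr).
\]
The last step uses $\sum_i(3/4)^i<\infty$ and $4^{-i_*}\le8^{-i_*/2}\le\sqrt{8H/M}$. For $C_0$ large enough, this contradicts the definition of $\tau$.
\end{proof}

\begin{lemma}\label{lem:quad}
Let $D\in\mathbb N$ and $t\ge0$, and let $\nu'$ be a probability measure on $\Theta$ supported in $\{\|\omega\|_2\le D/(15\sqrt d\,\ell)\}$. Draw $M$ independent points from $\nu'$. With probability at least $1-e^{-t}$, some probability measure $\chi'$ on these points satisfies
\[
\|k_{\chi'}-k_{\nu'}\|\le4C_0\Bigl(\sqrt{\frac{\log(2+2(4D)^d/M)}M}+\frac tM\Bigr)+12e^{-D}.
\]
\end{lemma}
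\begin{proof}
Let $\mathcal K=[-2\ell,2\ell]^d$. Let $\Gamma\subset\mathcal K$ consist of the $(4D)^d$ points $2\ell(\cos\phi_1,\dots,\cos\phi_d)$ in which each $\phi_l$ is the midpoint of one of $4D$ equal subintervals of $[0,\pi]$. We use the classical fact that every polynomial $P$ of total degree less than $D$ satisfies
\begin{equation}\label{norming}
\sup_{\mathcal K}|P|\le2\max_\Gamma|P| .
\end{equation}
To check it, view $P$ as a trigonometric polynomial in $\phi$, and join a maximizer of $|P|$ to a nearest grid point by a segment parametrized by $[0,1]$. On the line through this segment, $P$ is an exponential sum with frequencies at most $\pi/8<\frac12$, bounded by $\sup_{\mathcal K}|P|$. Bernstein's inequality for functions of exponential type bounds its derivative by $\frac12\sup_{\mathcal K}|P|$, and \eqref{norming} follows.

We have $k_{\chi'}(x,y)-k_{\nu'}(x,y)=e_1(x-y)+e_2(x+y)$, where
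\[
e_1(u)=\int\cos(\omega^\top u)\,d(\chi'-\nu'),\qquad e_2(u)=\int\cos(\omega^\top u+2\xi)\,d(\chi'-\nu').
\]
By \eqref{taylor} and $2e/15<1/e$, each $e_l$ is within $2e^{-D}$ on $\mathcal K$ of a polynomial of degree less than $D$. Thus \eqref{norming} gives $\sup_{\mathcal K}|e_l|\le2\max_\Gamma|e_l|+6e^{-D}$. It remains to apply Lemma~\ref{lem:hull} to $X=(\cos(\omega^\top u),\cos(\omega^\top u+2\xi))_{u\in\Gamma}$.
\end{proof}

\subsection{Recovering single features from condensed blocks}
There are only $p$ blocks, but the next proposition leaves an exceptional mass of order $N/m$ rather than $N/p$. It also supplies as many samples from the exceptional set, up to a constant, as the $m$ unquantized features would. For these two reasons the block length does not enter the final rate.

\begin{proposition}\label{prop:decode}
Let $R>0$ and $D\in\mathbb N$, and put
\[
N=D^d,\qquad\rho=(eR\ell/D)^D,\qquad\eta=(N+1)(\delta+\rho)/a .
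\]
Assume that $p\ge200N$ and $\Lambda(\|\omega\|_2>R)\le N/m$. The first $\lfloor p/2\rfloor$ blocks determine a set $I$ of at most $N$ of these blocks, and an event of probability at least $1-e^{-N}$ on which the following statements hold.
\begin{enumerate}
\item[(i)] The set $G:=\{\theta:\|\varphi_\theta\|_I\le\eta\}$ satisfies $\nu(G^c)\le100N/(\alpha m)$.
\item[(ii)] Condition on the first $\lfloor p/2\rfloor$ blocks. There is a rule by which each remaining block $i$, independently of the others, returns either nothing or one point $\theta\in G^c$ with $\|\varphi_\theta\|_{I\cup\{i\}}\le\eta$. For measurable $A\subset G^c$, it returns a point of $A$ with probability $\kappa\nu(A)$, where $\kappa\ge\alpha\lambda/2$ does not depend on $A$ or $i$.
\end{enumerate}
\end{proposition}
\begin{proof}
We combine maximal-volume bases, as in \cite{AK}, with the grouping argument for stable sample compression from \cite{BHMZ} and with L\'evy's reflection argument. Put $\zeta=N\delta+(N+1)\rho$, so that $a\eta=\zeta+\delta$.

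\emph{Step 1: the choice of $I$.} Call a block \emph{low} if all its frequencies have norm at most $R$. Set $P_i=\sum_jv_jT^D_{\theta_{ij}}$ if block $i$ is low, and $P_i=0$ otherwise. By \eqref{taylor}, $\|F_i-P_i\|\le\rho$ for low blocks. The $P_i$ lie in the space of polynomials of degree less than $D$, whose dimension is at most $N$. Fix an inner product on this space.

Given a set $T$ of blocks, consider the subsets of $T$ that index a basis of $\operatorname{span}\{P_i:i\in T\}$. Among those with the largest Gram determinant, let $I(T)$ be the lexicographically first. It consists of at most $N$ low blocks. By Cramer's rule, each $P_i$ with $i\in T$ has coefficients in $[-1,1]$ in this basis. Using these coefficients in \eqref{seminorm} gives
\begin{equation}\label{consistent}
\|F_i\|_{I(T)}\le\zeta\qquad\text{for every low block }i\in T .
\end{equation}
The definition also shows that $I(T')=I(T)$ whenever $I(T)\subset T'\subset T$.

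Among the first $\lfloor p/2\rfloor$ blocks, fix $2N$ disjoint groups, each of $g=\lfloor p/(4N)\rfloor\ge p/(8N)$ blocks. Let $T$ be their union and set $I=I(T)$.

\emph{Step 2: a fresh block.} Let $\widetilde F=\sum_jv_j\varphi_{\tilde\theta_j}$ be an independent block. Let $T'$ be a union of $N$ groups. Say that a block \emph{violates} $T'$ if it is low and its seminorm $\|\cdot\|_{I(T')}$ exceeds $\zeta$. Let $e(T')$ be the probability, given the blocks of $T'$, that $\widetilde F$ violates $T'$.

The $Ng$ blocks of $T\setminus T'$ are independent of those of $T'$. Hence the probability that $e(T')>3/g$ while none of them violates $T'$ is at most $e^{-3N}$. There are at most $4^N$ choices of $T'$, so with probability at least $1-e^{-N}$ this happens for no $T'$. Since $|I|\le N$, some $T'$ contains $I$. For this choice $I(T')=I$, and by \eqref{consistent} no block of $T$ violates $T'$. Thus $e(T')\le3/g\le24N/p$.

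A block fails to be low with probability at most $\lambda N/m=N/p$. From now on we condition on the first $\lfloor p/2\rfloor$ blocks and work on the event just described. We have shown that
\begin{equation}\label{fresh}
\prob(\|\widetilde F\|_I>\zeta)\le\epsilon:=25N/p\le1/8 .
\end{equation}

\emph{Step 3: proof of (i).} Let $J=\{j:v_j\ge a\}$, so that $|J|\ge\alpha\lambda$. The map $\xi\mapsto\xi+\pi$ changes the sign of $\varphi_\theta$ and preserves both $\nu$ and $G$. Let $\widetilde F^{(j)}$ be obtained from $\widetilde F$ by applying this map at every position other than $j$. Then
\begin{equation}\label{reflect}
v_j\varphi_{\tilde\theta_j}=\tfrac12(\widetilde F+\widetilde F^{(j)}),\qquad\widetilde F-v_j\varphi_{\tilde\theta_j}=\tfrac12(\widetilde F-\widetilde F^{(j)}).
\end{equation}
Let $E_j$ be the event that $j$ is the first index in $J$ with $\tilde\theta_j\notin G$. On $E_j$ we have $\|v_j\varphi_{\tilde\theta_j}\|_I>a\eta\ge\zeta$, so at least one of $\widetilde F$ and $\widetilde F^{(j)}$ has seminorm greater than $\zeta$. Since $E_j$ is invariant under the sign changes, $\prob(E_j)\le2\prob(E_j\cap\{\|\widetilde F\|_I>\zeta\})$. Summing over $j\in J$ and using \eqref{fresh}, we get
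\begin{equation}\label{levy}
1-e^{-|J|\nu(G^c)}\le\prob(\tilde\theta_j\notin G\text{ for some }j\in J)\le2\epsilon\le1/4 .
\end{equation}
It follows that $|J|\nu(G^c)\le4\epsilon$, which gives (i).

\emph{Step 4: proof of (ii).} For a remaining block $i$ and $j\in J$, let $H_{ij}$ be the event that
\[
\|F_i-v_j\varphi_{\theta_{ij}}\|_I\le\zeta\qquad\text{and}\qquad\theta_{ij'}\in G\ \text{ for all }j'\in J\setminus\{j\}.
\]
This event does not involve $\theta_{ij}$. By \eqref{fresh}, \eqref{reflect} and \eqref{levy}, its probability is at least $1-4\epsilon\ge\frac12$.

Let block $i$ return $\theta_{ij}$ if $H_{ij}$ occurs and $\theta_{ij}\notin G$. This can happen for at most one $j\in J$. The probability of returning a point of $A\subset G^c$ is therefore $\kappa\nu(A)$, with $\kappa=\sum_{j\in J}\prob(H_{ij})\ge\alpha\lambda/2$. Finally, $\|F_i\|_{I\cup\{i\}}\le\delta$, so a returned point satisfies $\|\varphi_{\theta_{ij}}\|_{I\cup\{i\}}\le(\delta+\zeta)/a=\eta$.
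\end{proof}

\subsection{Upper bound of (I)}
For the rest of this appendix we assume the hypotheses of Theorem~\ref{thm:main}. Constants $C$ depend only on $d$, $s$ and $\alpha$, and $m\ge m_0$. Choose
\begin{equation}\label{params}
D=\Bigl\lceil\bigl(m(15\sqrt d\,\sigma\ell)^s\bigr)^{\frac1{d+s}}\Bigr\rceil,\qquad N=D^d,\qquad R=\frac D{15\sqrt d\,\ell}.
\end{equation}
Then $n_*\le N\le Cn_*$, $\rho\le e^{-D}$ and $(\sigma/R)^s\le N/m$. In both cases of the theorem $\lambda=o(m^{s/(d+s)})$, so $p\ge200N$. Hence Proposition~\ref{prop:decode} applies.

\begin{proposition}\label{prop:I}
With probability at least $1-\exp(-n_*^{1/4})$, there are a set $S$ of at most $14N$ blocks and a positive measure $\chi$ of mass at most one such that
\[
\|\varphi_\theta\|_S\le\eta\ \text{ for $\chi$-almost every }\theta,\qquad\|k_\chi-k_\nu\|\le C\sqrt N/m .
\]
\end{proposition}
\begin{proof}
Condition on the first $\lfloor p/2\rfloor$ blocks, and assume the event of Proposition~\ref{prop:decode}. As in nonlinear trigonometric approximation \cite{DT}, we split the frequencies dyadically. Let $t=N^{1/3}$ and $l_*=\lceil s^{-1}\log_2N\rceil$, and define
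\[
\Theta_0=G^c\cap\{\|\omega\|_2\le R\},\qquad\Theta_l=G^c\cap\{2^{l-1}R<\|\omega\|_2\le2^lR\}\quad(1\le l\le l_*).
\]
Put $w_l=\nu(\Theta_l)$ and $M_l=\lfloor\alpha mw_l/8\rfloor$. Proposition~\ref{prop:decode}(i) and \eqref{tail} give
\begin{equation}\label{Ml}
M_l\le C2^{-ls}N,\qquad\sum_lM_l\le13N,\qquad\Lambda(\|\omega\|_2>2^{l_*}R)\le1/m .
\end{equation}
Call $l$ \emph{active} if $M_l\ge t$. If $l$ is not active, then $w_l\le Ct/m$.

Let $l$ be active, so that $w_l\le16M_l/(\alpha m)$. At least $p/2$ blocks remain. By Proposition~\ref{prop:decode}(ii), the number of returned points in $\Theta_l$ is binomial with mean at least $\alpha mw_l/4\ge2M_l$. By Chernoff's inequality, this number is at least $M_l$ with probability at least $1-e^{-t/4}$. Given which blocks return a point of $\Theta_l$, these points are i.i.d.\ with law $\nu_l:=\nu(\,\cdot\mid\Theta_l)$.

Apply Lemma~\ref{lem:quad} to the first $M_l$ of them, with $2^lD$ in place of $D$. With conditional probability at least $1-e^{-t}$, we obtain a probability measure $\chi_l$ on these points such that
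\begin{align*}
w_l\|k_{\chi_l}-k_{\nu_l}\|&\le\frac Cm\Bigl(\sqrt{M_l\log(2+C2^{ld}N/M_l)}+t\Bigr)+12w_le^{-D}\\
&\le\frac Cm\Bigl(\sqrt{(1+l)2^{-ls}N}+t\Bigr)+12w_le^{-D}.
\end{align*}
The second inequality uses \eqref{Ml} and the fact that $M\mapsto M\log(2+L/M)$ is increasing.

Define
\[
\chi=\nu|_G+\sum_{l\text{ active}}w_l\chi_l ,
\]
and let $S$ consist of $I$ and the blocks whose returned points were used. Then $|S|\le14N$, and $\|\varphi_\theta\|_S\le\eta$ for $\chi$-almost every $\theta$. The inactive shells and the region $\|\omega\|_2>2^{l_*}R$ contribute at most twice their mass to $\|k_\chi-k_\nu\|$. Therefore
\[
\|k_\chi-k_\nu\|\le\frac{C\sqrt N}m\sum_{l\ge0}\sqrt{(1+l)2^{-ls}}+\frac{C(l_*+1)t}m+12e^{-D}+\frac2m\le\frac{C\sqrt N}m .
\]
The total failure probability is at most $e^{-N}+2(l_*+1)e^{-t/4}$, which is below $\exp(-n_*^{1/4})$ for $m\ge m_0$.
\end{proof}

\subsection{Upper bound of (II)}
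This step is deterministic and does not depend on the choice \eqref{params}.

\begin{proposition}\label{prop:II}
Let $\chi$ be a positive measure of mass at most one, and let $0<\eta'\le1$. Suppose that $\|\varphi_\theta\|_S\le\eta'$ for $\chi$-almost every $\theta$. Then there is $W\in\R^{S\times S}$ for which \eqref{estimator} satisfies $\|\widehat k-k_\chi\|\le16\eta'$.
\end{proposition}
\begin{proof}
Enumerate $\mathbb Q^S$, and let $c(\theta)$ be the first vector $c$ with $\|\varphi_\theta-\sum_ic_iF_i\|+\delta\|c\|_1\le2\eta'$. This function is defined $\chi$-almost everywhere, and it is measurable and bounded. By Lemma~\ref{lem:scheme}, the function $\psi_\theta(x):=\langle c(\theta),Y_S(x)\rangle$ satisfies $\|\psi_\theta-\varphi_\theta\|\le2\eta'$. Set
\[
W=\Bigl(2\int c(\theta)c(\theta)^\top d\chi(\theta)\Bigr)^{1/2}.
\]
Then $\widehat k(x,y)=2\int\psi_\theta(x)\psi_\theta(y)\,d\chi(\theta)$, which differs from $k_\chi(x,y)$ by at most $2(4\eta'+4\eta'^2)\le16\eta'$.
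\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
By \eqref{split} and Propositions~\ref{prop:I} and~\ref{prop:II}, it suffices to show that $\eta=(N+1)(\delta+\rho)/a$ is $o(\sqrt N/m)$. Recall that $N\asymp m^{d/(d+s)}$. In both cases $\log(1/a)=O(\log^2m)$, while $\rho\le e^{-D}$ with $D\asymp m^{1/(d+s)}$. Hence $(N+1)\rho/a$ decays faster than any power of $m$.

(a) For $Q_\beta$ we have $\delta/a=\beta^{-\lfloor\lambda/2\rfloor}/(2-\beta)=O(m^{-3})$, so $(N+1)\delta/a=O(m^{-2})$.

(b) For $\QSD$ we have $\delta/a=O(\lambda^{1-r})=O(m^{-\gamma(r-1)})$. The choice of $\gamma$ gives $\gamma(r-1)>1+\frac d{2(d+s)}$. Thus $\delta/a=o\bigl(1/(m\sqrt N)\bigr)$, as required.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $J\ge\sigma\ell$ be an integer, and put $\omega_0=2\pi\sqrt d/\ell$ and $\tau=(\sigma\ell/(2\pi dJ))^s\le1$. Let $\Lambda_J$ place mass $1-\tau$ at the origin, and mass $\tau/(2J^d)$ at each point $\pm\omega_0j$ with $j\in\{1,\dots,J\}^d$. These frequencies have norm at most $2\pi dJ/\ell$, so $\E\|\omega\|_2^s\le\sigma^s$. Let $k$ be the kernel of $\Lambda_J$.

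\begin{lemma}\label{lem:rank}
Every $g$ of rank at most $J^d$ satisfies $\sup_{\X\times\X}|g-k|\ge\frac12\tau J^{-d/2}$.
\end{lemma}
\begin{proof}
Consider the grid $\Gamma=\frac{\ell}{\sqrt d(2J+1)}\{0,\dots,2J\}^d\subset\X$. The $2J^d$ functions $\exp(\pm \mathrm i\omega_0j^\top x)$ are distinct nontrivial characters of this grid. They are eigenvectors of the symmetric matrix $|\Gamma|^{-1}(k(x,y))_{x,y\in\Gamma}$, with eigenvalue $\tau/(2J^d)$. By the Eckart--Young theorem, the Frobenius distance from this matrix to any matrix of rank at most $J^d$ is at least $J^{d/2}\tau/(2J^d)$. On the other hand, the Frobenius norm of $|\Gamma|^{-1}(g(x,y)-k(x,y))_{x,y\in\Gamma}$ is at most $\sup|g-k|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Take $J=\lceil(2m(\sigma\ell/(2\pi d))^s)^{1/(d+s)}\rceil$. For large $m$ we have $J\ge\sigma\ell$, $J^d\ge c'n_*$ and $c'J^d\le m\tau\le J^d/2$, with $c'=c'(d,s)>0$. The number of nonzero sampled frequencies is binomial with mean $m\tau$. By Chernoff's inequality, it is at most $J^d-1$ with probability at least $1-e^{-J^d/6}$.

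On this event, all but at most $J^d-1$ coordinates of $z(x)$ are constant in $x$. The same is true of $Y(x)$ when $Q=Q_\beta$, because each coordinate of $Y(x)$ depends only on its own block. In either case the coordinates span a space of functions of dimension at most $J^d$, so $g$ has rank at most $J^d$. Lemma~\ref{lem:rank} bounds the error from below by $\frac12\tau J^{-d/2}\ge\frac{c'}2J^{d/2}/m\ge c\,\varepsilon_*$.

(ii) Apply Lemma~\ref{lem:rank} with $J=\lceil n^{1/d}\rceil\le2n^{1/d}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}
We keep the reduction to $B$ and the seminorm \eqref{seminorm} from Appendix~\ref{app:main}. We also use the Remez inequality of Brudnyi and Ganzburg \cite{BG}. If $\mathcal K\subset\R^d$ is a convex body, $E\subset\mathcal K$ has Lebesgue measure $|E|>0$, and $P$ is a real polynomial of degree at most $j$, then
\begin{equation}\label{remez}
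\sup_{\mathcal K}|P|\le(4d|\mathcal K|/|E|)^j\sup_E|P| .
\end{equation}
This inequality extends the recovery of $\varphi_\theta$ from $G$ to a large ball of frequencies, so no quadrature is needed.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Constants $C$ may depend on $\Lambda$, $\ell$ and $\beta$, and $D$ is large. Take $R=D^{2/3}$ and $N=D^d$. Then $p=200N$ and
\[
\Lambda(\|\omega\|_2>R)\le2e^{-D^{4/3}/\sigma^2}\le\frac1{200\lambda}=\frac Nm ,
\]
so Proposition~\ref{prop:decode} applies. We have $\rho=(e\ell)^DD^{-D/3}$, $\delta\le CD^{-D/3}$ and $1/a\le CD^{D/6}$. Hence $\eta\le D^{-D/7}$. With probability at least $1-e^{-N}$ we also have $\nu(G^c)\le1/\lambda$, and we work on this event.

Fix $R_0$ with $\Lambda(\|\omega\|_2\le R_0)\ge\frac34$. Let $E$ be the set of $\omega$ with $\|\omega\|_2\le R_0$ for which $\{\xi:(\omega,\xi)\in G\}$ occupies more than half of the circle. By Markov's inequality, $\Lambda(E)\ge\frac34-\frac2\lambda\ge\frac12$. Since $\Lambda$ has a density, $|E|$ is bounded below by a positive constant depending only on $\Lambda$.

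For $\omega\in E$ there is a phase $\xi_0$ such that both $(\omega,\xi_0)$ and $(\omega,\xi_0+\pi/2)$ lie in $G$. The identity
\[
\varphi_{(\omega,\xi)}=\cos(\xi-\xi_0)\,\varphi_{(\omega,\xi_0)}+\sin(\xi-\xi_0)\,\varphi_{(\omega,\xi_0+\pi/2)}
\]
then shows that $\|\varphi_{(\omega,\xi)}\|_I\le2\eta$ for every $\omega\in E$ and every $\xi$.

Fix $\xi$ and a linear functional $\Psi$ on $C(B)$ with $|\Psi(f)|\le\|f\|_I$ for all $f$. Let $j=\lfloor D/7\rfloor$, so that $\eta\le j^{-j}$. The function $P(\omega):=\Psi(T^j_{(\omega,\xi)})$ is a polynomial of degree less than $j$, and \eqref{taylor} gives
\[
|\Psi(\varphi_{(\omega,\xi)})-P(\omega)|\le(e\ell\|\omega\|_2/j)^j .
\]
Thus $|P|\le(C/j)^j$ on $E$. By \eqref{remez}, a bound of the same form holds on the ball of radius $R_0$. We next apply the one-dimensional case of \eqref{remez} on each line through the origin. This gives $|P|\le(CR/j)^j$ on the ball of radius $R$. Taking the supremum over $\Psi$ and using the Hahn--Banach theorem, we obtain
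\[
\|\varphi_{(\omega,\xi)}\|_I\le(CR/j)^j\le(CD^{-1/3})^{\lfloor D/7\rfloor}\le D^{-D/22}\qquad\text{whenever }\|\omega\|_2\le R .
\]

Apply Proposition~\ref{prop:II} with $S=I$ and with $\chi$ the restriction of $\nu$ to $\{\|\omega\|_2\le R\}$. By \eqref{split},
\[
\|\widehat k-k\|\le4e^{-D^{4/3}/\sigma^2}+16D^{-D/22}\le D^{-D/23}.
\]
Finally, $m\asymp D^{d+1}\log D$. Hence $D\log D\asymp(m\log^dm)^{1/(d+1)}$, with constants depending only on $d$ and $\beta$.
\end{proof}

\end{document}
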